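# The Price of Continuity in Robust PCA of General Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that splits a matrix into a low-rank and a sparse part is a continuous function of its input, whereas the optimal split is not. We determine what this costs in the worst case. Among continuous maps from real $m\times n$ matrices to matrices of rank at most $k<\min(m,n)$, the optimal approximation ratio in the entrywise $\ell_1$-norm is $(\frac12+o(1))k^{3/2}$ as $k\to\infty$, uniformly in $m$ and $n$. If $\min(m,n)=k+1$, it is at most $\frac12(k+1)(1+\sqrt{k+1})$, with equality if and only if a skew Hadamard matrix of order $k+1$ exists. In the entrywise $\ell_p$-norm, the optimal ratio has order $k^{2/p-1/2}$ for $1\le p\le2$ and $k^{1-1/p}$ for $2\le p\le\infty$. We find the leading constant except when $4/3\le p<2$. The positive semidefinite problem treated by the Denise network admits ratio $O(k)$, so extending Denise to general matrices has an unavoidable worst-case cost. Our upper bounds are existence results and make no claim about running time.

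## 1 Introduction

Robust principal component analysis writes a data matrix as $M=L+S$, where $L$ has low rank and $S$ collects the outliers (Candès et al., 2011). A standard formulation prescribes the rank and minimizes the sum of the absolute values of the entries of $S$. Herrera et al. (2023) train a single network, Denise, to solve this problem for positive semidefinite inputs. Besides being fast, the network is continuous in $M$. They prove that it can be nearly optimal outside a set of small probability, and they propose extending it to arbitrary square matrices.

That guarantee leaves the error on the exceptional set uncontrolled. We ask how small the error can be made on *all* inputs, relative to the optimum. The only restrictions we impose are continuity and the rank of the output, so our lower bounds hold for networks of every size, however they are trained.

We answer this question for general real matrices. The optimal ratio is asymptotic to $\frac12k^{3/2}$ for every matrix size. The lower bound already holds for low-rank matrices with at most one corrupted entry. We also prove (i) an exact formula whose validity is equivalent to the existence of a skew Hadamard matrix, (ii) the optimal exponent for every entrywise $\ell_p$-norm, and (iii) an approximation theorem in which one network is nearly optimal with high probability and has nearly the best possible worst-case guarantee on a given compact set.

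## 2 Related Work

Let $\|\cdot\|_{\ell_p}$ be the entrywise $p$-norm, and let $R_k\subset\mathbb R^{m\times n}$ be the set of matrices of rank at most $k$. We consider

$$d_p(M)=\min_{L\in R_k}\|M-L\|_{\ell_p}.\tag{1}$$

For $p=1$ this problem is NP-hard (Gillis & Vavasis, 2018). Approximation algorithms are given by Chierichetti et al. (2017), Ban et al. (2019) and Anderson et al. (2026). Dan et al. (2019) use complex interpolation to show that selecting $k$ columns achieves ratio $(k+1)^{1/p}$ for $p\le2$ and $(k+1)^{1-1/p}$ for $p\ge2$. None of these methods is required to be continuous. Our exponent equals that of Dan et al. for $p\ge2$ and is strictly larger for $p<2$.

Continuous near-best approximation is a classical subject; see Kainen et al. (1999), Tsar'kov (2016) and the survey of Alimov et al. (2023). For low-rank matrices in the Frobenius norm, Breiding & Vannieuwenhoven (2021) study local sensitivity, Olikier (2024) exhibits discontinuous projective retractions, and Woodruff & Zhou (2026) bound the total change of the solution along a stream. Balan & Zou (2016) construct a Lipschitz retraction onto positive semidefinite matrices of rank at most one by shrinking eigenvalues. The analogous shrinkage of singular values gives ratio $\sqrt{k+1}$ for $p=2$, and we claim no novelty for that upper bound.

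The closest work is Herrera et al. (2023), who combine measurable selection, Lusin's theorem and universal approximation. We reuse this scheme in Corollary 4.5. We know of no published determination of the optimal continuous ratio for (1) when $p\neq2$.

Several of our tools are borrowed. Lemma 5.1 applies the variational inequality of Hartman & Stampacchia (1966). Lemma 5.2 is a version of the deformation lemma for Lipschitz functions (Chang, 1981). For its use with distance functions, see Ćwiszewski & Kryszewski (2002) and Chazal et al. (2009). Our diagonal rescalings are changes of density, in the spirit of the eigenvalue estimates of Johnson et al. (1979). The new ingredients are the hard inputs and the sharp estimates for the generalized gradient of $d_p$.

## 3 Continuous Decomposers

Throughout, $1\le k<\min(m,n)$, $N=k+1$ and $1\le p\le\infty$. A *decomposer* is a continuous map $f:\mathbb R^{m\times n}\to R_k$. It has *ratio* $C$ if

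$$\|M-f(M)\|_{\ell_p}\le C\,d_p(M)\qquad\text{for all }M.$$

The *price of continuity* $\kappa_p=\kappa_p(k,m,n)$ is the infimum of the ratios of all decomposers.

### 3.1 Shrinking Singular Values

For a singular value decomposition $M=\sum_j\sigma_ju_jv_j^\top$ with $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\rho(M)=\sum_{j\le k}(\sigma_j-\sigma_{k+1})u_jv_j^\top .$$

This is singular value thresholding (Cai et al., 2010) at the level $\sigma_{k+1}(M)$. The map $\rho$ is continuous and fixes $R_k$. For $p=2$ it has ratio $\sqrt{k+1}$.

For $p=1$ its ratio grows with the size of the matrix. Indeed, let $k=1$ and $M=J\oplus1$, where $J$ is the all-ones matrix of order $n-1$. Then $d_1(M)\le1$, while $\|M-\rho(M)\|_{\ell_1}=n$.

### 3.2 Descending the Distance Function

Our decomposers move $M$ along a vector field that decreases $d_p$, until the trajectory reaches $R_k$. Where (1) has several solutions, the field must approach all of them at once. The achievable speed is the smallest norm of an average of their dual certificates. For such an average $G$, we show that $MG^\top$ has a large trace, while its square is small if $G$ is small. Since $M$ is close to rank $k$, this forces a lower bound on $G$.

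## 4 Theoretical Guarantees

We state the results here and prove them in Section 5.

### 4.1 Notation

We write $\langle Y,Z\rangle=\operatorname{tr}(Y^\top Z)$, and $p'$ is the exponent conjugate to $p$. The Schatten norm $\|Y\|_{[q]}$ is the $q$-norm of the singular values of $Y$. Set

$$\alpha=\begin{cases}2/p-1/2,&1\le p\le2,\\ 1-1/p,&2\le p\le\infty.\end{cases}$$

A *skew Hadamard matrix* of order $h$ is a matrix $H\in\{\pm1\}^{h\times h}$ with $HH^\top=hI$ and $H+H^\top=2I$. The doubling

$$H\mapsto\begin{pmatrix}H&H\\-H^\top&H^\top\end{pmatrix},$$

started at $H=(1)$, gives one for every power of two. Paley (1933) constructed one whenever $h-1$ is a prime congruent to $3$ modulo $4$.

### 4.2 A Lower Bound for Every Continuous Map

Let $h$ be the largest order of a skew Hadamard matrix that does not exceed $N$. Define

$$\underline\kappa_p=\begin{cases}\frac12h^{2/p-1}(1+\sqrt h),&1\le p<2,\\ N^{1-1/p},&2\le p\le\infty.\end{cases}$$

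**Theorem 4.1.** *There is a compact convex set $\mathcal X\subset\mathbb R^{m\times n}$ with the following properties.*

*(i) Each $M\in\mathcal X$ differs from an element of $R_k$ in at most one entry.*

*(ii) For every continuous $f:\mathcal X\to R_k$ there is $M\in\mathcal X$ with*

$$\|M-f(M)\|_{\ell_p}\ge\max\{\underline\kappa_p\,d_p(M),\ N^{-3/2}\}.$$

*In particular, $\kappa_p\ge\underline\kappa_p$.*

### 4.3 The Price of Continuity for All Matrix Sizes

**Theorem 4.2.** *For all $p,k,m,n$ as above,*

$$\tfrac16k^\alpha\le\kappa_p\le32k^\alpha.$$

*For fixed $p$ and $k\to\infty$, the following hold uniformly in $m,n>k$.*

*(i) If $1\le p<4/3$, then $\kappa_p=(\frac12+o(1))k^{2/p-1/2}$.*

*(ii) If $4/3\le p<2$, then $\frac12-o(1)\le\kappa_p/k^{2/p-1/2}\le1+o(1)$.*

*(iii) If $2\le p\le\infty$, then $\kappa_p=(1+o(1))k^{1-1/p}$.*

### 4.4 Exact Values

**Theorem 4.3.** *Suppose that $\min(m,n)=N$.*

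*(i) We have $\kappa_1\le\frac12N(1+\sqrt N)$. Equality holds if and only if a skew Hadamard matrix of order $N$ exists.*

*(ii) For $2\le p\le\infty$ we have $\kappa_p=N^{1-1/p}$.*

Skew Hadamard matrices are conjectured to exist in every order divisible by four (see Koukouvinos & Stylianou, 2008). That conjecture is therefore equivalent to equality in (i) for all such $N$. For $k=3$, the rank used in the experiments with Denise, we obtain $\kappa_1\ge6$, with equality when $\min(m,n)=4$.

### 4.5 Consequences for Denise

Let $\mathbb S_n$ be the symmetric $n\times n$ matrices and let $P_{k,n}=\{UU^\top:U\in\mathbb R^{n\times k}\}$. For comparison, our method gives a linear bound for the semidefinite problem. We have not optimized its constant.

**Proposition 4.4.** *There is a continuous $f:\mathbb S_n\to P_{k,n}$ such that, for all $M\in\mathbb S_n$,*

$$\|M-f(M)\|_{\ell_1}\le(4k+2)\min_{L\in P_{k,n}}\|M-L\|_{\ell_1}.$$

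Passing to general matrices thus multiplies the optimal ratio by a factor of order at least $\sqrt k$. Networks with the readout $\rho$ come arbitrarily close to the limit $\kappa_p$.

**Corollary 4.5.** *Let the activation function be continuous, non-affine, and continuously differentiable at some point with non-zero derivative there. Let $\mathbb P$ be a Borel probability measure on a compact set $\mathcal X\subset\mathbb R^{m\times n}$, and let $C>\kappa_p$ and $0<\varepsilon<1$. There is a feedforward network $f_\theta$ of width at most $2mn+2$ such that $\hat f=\rho\circ f_\theta$ satisfies*

*(i) $\|M-\hat f(M)\|_{\ell_p}\le C\,d_p(M)+\varepsilon$ for every $M\in\mathcal X$;*

*(ii) $\|M-\hat f(M)\|_{\ell_p}\le d_p(M)+\varepsilon$ with probability at least $1-\varepsilon$.*

*Conversely, suppose $0\le C<\underline\kappa_p$ and $\varepsilon<(1-C/\underline\kappa_p)N^{-3/2}$. Then no continuous map into $R_k$ satisfies (i) on the set of Theorem 4.1.*

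**Remark 4.6.** A readout $U(M)V(M)^\top$ with continuous $k$-column factors has no finite ratio. This includes Denise's readout $UU^\top$, and it is the classical Möbius band obstruction. Let $Y_\vartheta$ have columns $e_1,\dots,e_{k-1}$ and $e_k\cos\vartheta+e_{k+1}\sin\vartheta$. Put $M_\vartheta=Y_\vartheta Y_\vartheta^\top\in R_k$, padding with zeros as needed. Since $M_0=M_\pi$, the determinant of $Y_\vartheta^\top U(M_\vartheta)$ takes opposite values at $0$ and $\pi$. At one of its zeros, a unit vector $y$ in the range of $Y_\vartheta$ satisfies $y^\top U=0$. Hence $y^\top(M_\vartheta-UV^\top)y=1$, although $d_p(M_\vartheta)=0$.

## 5 Proofs

We use the following standard matrix inequalities (see Simon, 2005, Chapters 1–2). All exponents lie in $[1,\infty]$.

- **Hölder.** $\|YZ\|_{[q]}\le\|Y\|_{[s]}\|Z\|_{[t]}$ if $1/q=1/s+1/t$.
- **Diagonal entries.** For orthonormal families $(u_j)$ and $(v_j)$, the sequence $(u_j^\top Yv_j)_j$ has $q$-norm at most $\|Y\|_{[q]}$.
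- **Weyl and Schur.** The eigenvalues of a square matrix $Y$ have $q$-norm at most $\|Y\|_{[q]}$. For $q=2$, equality implies that $Y$ is normal.
- **Three lines.** Let $\Psi$ be a bounded continuous matrix function on $0\le\operatorname{Re}z\le1$, analytic in the interior. Suppose $\|\Psi\|_{[\infty]}\le1$ on the left boundary and $\|\Psi\|_{[2]}\le1$ on the right boundary. Then $\|\Psi(2/q)\|_{[q]}\le1$ for $q\ge2$.

### 5.1 Proof of the Lower Bound

Let $\Delta$ be the set of positive semidefinite $N\times N$ matrices of trace one.

**Lemma 5.1.** *If $F:\Delta\to\mathbb R^{N\times N}$ is continuous and every $F(P)$ is singular, then $F(P)P=0$ for some $P\in\Delta$.*

*Proof.* Let $\Pi$ be the Euclidean projection onto $\Delta$. By Brouwer's theorem, the map $P\mapsto\Pi(P-F(P)^\top F(P))$ has a fixed point $P$. With $F=F(P)$, the characterization of the projection gives

$$\langle F^\top F,Q-P\rangle\ge0\qquad\text{for all }Q\in\Delta.$$

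Take $Q=xx^\top$ for a unit vector $x\in\ker F$. Then $\|FP^{1/2}\|_{\ell_2}^2\le0$, so $FP=0$. ∎

*Proof of Theorem 4.1.* If $p\ge2$, let $O=I_N$. If $p<2$, take a skew Hadamard matrix $H=I+K$ of order $h$, so that $K^\top=-K$ and $K^2=-(h-1)I$. Put

$$\tau=\frac1{1+\sqrt h},\qquad O_h=I+\tau K,\qquad O=O_h\oplus I_{N-h}.$$

In both cases $O^\top O\succeq I$. Let $\mathcal X=\{OP:P\in\Delta\}$, placed in the upper left corner of $\mathbb R^{m\times n}$. We identify its elements with their $N\times N$ blocks.

If $M$ is invertible and $y^\top M^{-1}x\ne0$, then

$$M-\frac{xy^\top}{y^\top M^{-1}x}\quad\text{is singular},\tag{2}$$

because it annihilates $M^{-1}x$. Taking coordinate vectors for $x$ and $y$ proves (i).

For (ii), let $F(P)$ be the upper left $N\times N$ block of $f(OP)$. It has rank at most $k$. Choose $P$ by Lemma 5.1, and write $M=OP$ and $F=F(P)$. Since $\langle F,M\rangle=\operatorname{tr}(FPO^\top)=0$,

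$$\|M-f(M)\|_{\ell_p}\ge\frac{\|M-F\|_{\ell_2}}N\ge\frac{\|M\|_{\ell_2}}N\ge\frac{\|P\|_{\ell_2}}N\ge N^{-3/2}.$$

If $P$ is singular, then $d_p(M)=0$ and we are done. Otherwise $F=0$, and it remains to show that $\|M\|_{\ell_p}\ge\underline\kappa_pd_p(M)$.

*Case $p\ge2$.* The mean of $x^\top P^{-1}x$ over $x\in\{\pm1\}^N$ is $\operatorname{tr}P^{-1}\ge N^2$. Applying (2) with $x=y$ a maximizing sign vector gives $d_p(M)\le N^{2/p-2}$. The diagonal of $M$ gives $\|M\|_{\ell_p}\ge N^{1/p-1}$. The quotient is $N^{1-1/p}$.

*Case $p<2$.* The symmetric part of $H^\top O_h$ is $(1+\tau(h-1))I=\sqrt h\,I$. The symmetric part of $O_h^{-1}$ is

$$\frac{1}{1+\tau^2(h-1)}I=\frac{1+\sqrt h}{2\sqrt h}I.$$

Let $P_h$ be the leading $h\times h$ block of $P$, and let $\mu=\operatorname{tr}P_h$. The leading block of $M$ is $O_hP_h$. Hölder's inequality gives

$$h^{2-2/p}\|M\|_{\ell_p}\ge\langle H,O_hP_h\rangle=\sqrt h\,\mu.$$

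Since $M^{-1}=P^{-1}O^{-1}$ and $(P^{-1})_{ii}\ge1/P_{ii}$, we also have

$$\sum_{i\le h}(M^{-1})_{ii}=\frac{1+\sqrt h}{2\sqrt h}\sum_{i\le h}(P^{-1})_{ii}\ge\frac{1+\sqrt h}{2\sqrt h}\cdot\frac{h^2}\mu .$$

Apply (2) with $x=y=e_i$ for the largest term on the left. This gives

$$d_p(M)\le\frac{2\mu}{\sqrt h(1+\sqrt h)}.$$

Hence $\|M\|_{\ell_p}/d_p(M)\ge\frac12h^{2/p-1}(1+\sqrt h)$. ∎

### 5.2 From Gradient Bounds to Decomposers

Let $d$ be a Lipschitz function on a finite-dimensional normed space $V$. Its Clarke gradient $\partial d(M)$ is the convex hull of the limits of $\nabla d(M_j)$, over points of differentiability $M_j\to M$. This set is non-empty and compact, and it depends upper semicontinuously on $M$. Moreover (Clarke, 1983, Sections 2.1 and 2.5),

$$\limsup_{t\downarrow0}\frac{d(M+tv)-d(M)}t\le\max_{G\in\partial d(M)}\langle G,v\rangle.\tag{3}$$

**Lemma 5.2.** *Let $d$ be the distance to a non-empty closed set $\mathcal R\subset V$. Suppose that every $G\in\partial d(M)$ with $M\notin\mathcal R$ has dual norm at least $\beta_0$. Then for each $0<b<\beta_0$ there is a continuous $f:V\to\mathcal R$ with $\|M-f(M)\|\le d(M)/b$.*

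*Proof.* For $M\notin\mathcal R$, separate $\partial d(M)$ from the open dual ball of radius $\beta_0$. This gives a unit vector $v_M$ with $\langle G,v_M\rangle\ge\beta_0$ on $\partial d(M)$. By upper semicontinuity, $\langle G,v_M\rangle>b$ on $\partial d(M')$ for all $M'$ near $M$. A partition of unity yields a smooth field $v$ on $V\setminus\mathcal R$ with $\|v\|\le1$ and $\langle G,v(M)\rangle\ge b$ on $\partial d(M)$.

Let $\varphi_t(M)$, $0\le t<t_M$, be the maximal trajectory of $-v$ from $M$. By (3), the Lipschitz function $t\mapsto d(\varphi_t(M))$ decreases at rate at least $b$. Thus $t_M\le d(M)/b$. The speed is at most one, so the trajectory has a limit $f(M)$ within distance $d(M)/b$ of $M$. By maximality, $f(M)\in\mathcal R$.

Define $f$ to be the identity on $\mathcal R$. The distance bound gives continuity at points of $\mathcal R$. If $M\notin\mathcal R$ and $t<t_M$, then $\varphi_t$ is defined and continuous near $M$, and $f\circ\varphi_t=f$ there. Therefore

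$$\limsup_{M'\to M}\|f(M')-f(M)\|\le2d(\varphi_t(M))/b.$$

The right side tends to zero as $t\uparrow t_M$. ∎

It now suffices to bound $\|G\|_{\ell_{p'}}$ from below for $G\in\partial d_p(M)$ and $M\notin R_k$. Since $d_p$ is positively homogeneous, we may assume $d_p(M)=1$.

**Lemma 5.3.** *Let $d_p(M)=1$ and $G\in\partial d_p(M)$. Then $G$ is a finite convex combination $\sum_iw_iG_i$ with all $w_i>0$, and there are decompositions $M=L_i+S_i$ with $L_i\in R_k$ and*

$$\|S_i\|_{\ell_p}=1,\quad\|G_i\|_{\ell_{p'}}\le1,\quad\langle G_i,S_i\rangle=1,\quad L_iG_i^\top=0,\quad G_i^\top L_i=0.$$

*Proof.* Suppose $d_p$ is differentiable at $M'$ with gradient $G'$, and let $M'=L+S$ be an optimal decomposition. As $d_p$ is $1$-Lipschitz, $\|G'\|_{\ell_{p'}}\le1$. For $0\le t\le1$ we have $d_p(M'-tS)=(1-t)d_p(M')$, so $\langle G',S\rangle=d_p(M')$.

For every $m\times m$ matrix $Y$ and real $t$, the matrix $L+tYL$ lies in $R_k$. Hence $t\mapsto d_p(M'+tYL)$ is maximal at $t=0$, and $\langle G',YL\rangle=0$. As $Y$ is arbitrary, $LG'^\top=0$. Multiplying $L$ on the right instead gives $G'^\top L=0$.

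As $M'\to M$, the matrices $L$ stay bounded, and all these relations pass to subsequential limits. The definition of $\partial d_p$ completes the proof. ∎

In Sections 5.3–5.5 we fix such $M$ and $G$, and write $\beta=\|G\|_{\ell_{p'}}\le1$. The lemma gives

$$\langle G,M\rangle=1,\qquad\langle G,L_1\rangle=1-\langle G,S_1\rangle\ge1-\beta.\tag{4}$$

In particular $\beta>0$. It also gives the two identities on which the upper bounds rest:

$$MG^\top=\sum_iw_iS_iG_i^\top,\qquad W:=MG^\top M=\sum_iw_iS_iG_i^\top S_i.\tag{5}$$

Each entry of $YZ^\top Y$ is the pairing of $Z$ with the product of a column and a row of $Y$. Hölder's inequality therefore gives

$$\|YZ^\top Y\|_{\ell_p}\le\|Y\|_{\ell_p}^2\|Z\|_{\ell_{p'}},\qquad\text{and hence}\qquad\|W\|_{\ell_p}\le1.\tag{6}$$

### 5.3 Proof of the Exact Formula for $p=1$

*Proof of Theorem 4.3(i).* By transposition we may assume $m=N$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $MG^\top$, and let $Z=(MG^\top)^2=WG^\top$. By (6), some probability vector $r$ dominates the $\ell_1$-norms of the rows of $W$. Thus

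$$|Z_{ij}|\le\beta r_i,\qquad Z\text{ has eigenvalues }\lambda_1^2,\dots,\lambda_N^2,\qquad\sum_j\lambda_j=1.\tag{7}$$

The set of all tuples $(\beta,r,Z,\lambda)$ satisfying (7), with $\beta\in[0,1]$, $r$ a probability vector and $Z$ real, is compact. For the rest of this proof take a tuple with minimal $\beta$. By Lemma 5.2, $\kappa_1\le1/\beta$ provided $\beta>0$.

The rows of $Z$ outside the support of $r$ vanish. On that support define $Q_{ij}=Z_{ij}\sqrt{r_j/r_i}$. Then $Q$ has the same non-zero eigenvalues as $Z$, and $|Q_{ij}|\le\beta\sqrt{r_ir_j}$. By the inequalities of Cauchy–Schwarz and Schur,

$$\begin{aligned}\frac2N\le2\sum_j(\operatorname{Re}\lambda_j)^2&=\operatorname{tr}Z+\sum_j|\lambda_j|^2\\&\le\beta+\sqrt N\Big(\sum_j|\lambda_j|^4\Big)^{1/2}\\&\le\beta+\sqrt N\,\|Q\|_{\ell_2}\le(1+\sqrt N)\beta.\end{aligned}\tag{8}$$

This proves the upper bound. If a skew Hadamard matrix of order $N$ exists, Theorem 4.1 gives equality.

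Conversely, suppose that $\kappa_1=\frac12N(1+\sqrt N)$. Then every step of (8) is an equality. Thus $\operatorname{Re}\lambda_j=1/N$ and $|\lambda_j|^4=\beta^2/N$ for all $j$. In particular, $Z$ is invertible and $r$ has full support. Moreover, $Q$ is normal, $\operatorname{tr}Q=\beta$, and $|Q_{ij}|=\beta\sqrt{r_ir_j}$.

Normality gives $QQ^\top=(\beta^2/N)I$. Comparing diagonals yields $r_i=1/N$. Therefore $H=NQ/\beta$ has entries $\pm1$ and satisfies $HH^\top=NI$.

Finally, $\operatorname{Re}(\lambda_j^2)=2(\operatorname{Re}\lambda_j)^2-|\lambda_j|^2$ does not depend on $j$. Since $H$ is normal, $H+H^\top$ is a multiple of the identity. Its trace is $2N$, so $H$ is skew Hadamard. ∎

### 5.4 Rescaling Rows and Columns

Real powers of non-negative diagonal matrices are taken on their support, so zero entries stay zero.

**Lemma 5.4.** *Let $1\le r\le2$ and $\gamma=1/r-1/2$.*

*(i) If $a,b$ are non-negative diagonal matrices of trace at most one, then $\|a^\gamma Yb^\gamma\|_{[2]}\le\|Y\|_{\ell_{r'}}$.*

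*(ii) Let $\|Y\|_{\ell_r}\le1$. Let $a(Y)$ and $b(Y)$ be the diagonal matrices of the row sums and column sums of $(|Y_{ij}|^r)$. Then $\|a(Y)^{-\gamma}Yb(Y)^{-\gamma}\|_{[r']}\le1$.*

*Proof.* Part (i) is the entrywise Hölder inequality, since $\gamma+1/r'=1/2$.

For (ii), put $\pi_{ij}=|Y_{ij}|^r$, $a=a(Y)$ and $b=b(Y)$. Define

$$\Psi(z)_{ij}=\operatorname{sgn}(Y_{ij})\,\pi_{ij}^{1-z/2}(a_{ii}b_{jj})^{-(1-z)/2},$$

with value zero where $Y_{ij}=0$. If $\operatorname{Re}z=1$, then $\|\Psi(z)\|_{[2]}^2=\sum\pi_{ij}\le1$. If $\operatorname{Re}z=0$, Cauchy–Schwarz over the non-zero entries gives

$$|x^*\Psi(z)y|^2\le\Big(\sum_{i,j}\frac{\pi_{ij}|x_i|^2}{a_{ii}}\Big)\Big(\sum_{i,j}\frac{\pi_{ij}|y_j|^2}{b_{jj}}\Big)\le\|x\|_2^2\|y\|_2^2 .$$

Since $\Psi(2/r')=a^{-\gamma}Yb^{-\gamma}$, the three lines theorem proves the claim. ∎

Put $s=\max(2,p)$ and $t=\max(2,p')$, so that

$$\alpha=2-1/s-2/t.$$

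Fix $0<\delta<1$, and write $c=1/(1-\delta)$ and $\Lambda=2/\delta$.

**Lemma 5.5.** *There are invertible diagonal matrices $A,B$ such that*

$$\tilde M=AMB,\qquad\tilde S=AS_1B,\qquad\tilde G=A^{-1}GB^{-1},\qquad\tilde W=AWB=\tilde M\tilde G^\top\tilde M$$

*satisfy*

$$\|\tilde G\|_{[s]}\le c\beta,\qquad\|\tilde S\|_{[t]}\le\Lambda,\qquad\|\tilde W\|_{[t/2]}\le c.$$

*If $p<2$, then also $\|\tilde M\tilde G^\top\|_{[2]}\le c$.*

*Proof. Case $p\ge2$.* Use Lemma 5.4 with $r=p'$. Put

$$a=(1-\delta)a(G/\beta)+\delta I/m,\qquad b=(1-\delta)b(G/\beta)+\delta I/n,$$

and let $A=a^\gamma$, $B=b^\gamma$. Since $\gamma\le1/2$, the matrices $A^{-1}a(G/\beta)^\gamma$ and $b(G/\beta)^\gamma B^{-1}$ have operator norm at most $\sqrt c$. Part (ii) of the lemma gives the bound on $\tilde G$, and part (i) gives $\|\tilde S\|_{[2]}\le1$.

With $a_i=a(G_i)$ and $b_i=b(G_i)$, identity (5) becomes

$$\tilde W=\sum_iw_i\,(a^\gamma S_ib_i^\gamma)(b_i^{-\gamma}G_i^\top a_i^{-\gamma})(a_i^\gamma S_ib^\gamma).$$

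In each term, the outer factors have Frobenius norm at most one and the middle factor has operator norm at most one. Hence $\|\tilde W\|_{[1]}\le1$.

*Case $p<2$.* Use Lemma 5.4 with $r=p$. Let $a_i=a(S_i)$ and $b_i=b(S_i)$, and put $\bar a=\sum w_ia_i$, $\bar b=\sum w_ib_i$. Define the trace-one matrices

$$a=(1-\delta)\bar a+\tfrac\delta2(a_1+I/m),\qquad b=(1-\delta)\bar b+\tfrac\delta2(b_1+I/n),$$

and let $A=a^{-\gamma}$, $B=b^{-\gamma}$. Part (i) gives $\|\tilde G\|_{[2]}\le\beta$. The matrices $Aa_1^\gamma$ and $b_1^\gamma B$ have operator norm at most $\sqrt\Lambda$, so part (ii) gives the bound on $\tilde S$.

Place the matrices $w_i^{1/p}S_i$ side by side. The result has $\ell_p$-norm one, row weights $\bar a$, and column weights $w_ib_i$ in its $i$th block. By part (ii), the block row

$$R=\big[\sqrt{w_i}\,\bar a^{-\gamma}S_ib_i^{-\gamma}\big]_i$$

satisfies $\|R\|_{[t]}\le1$. In the same way, the block column $R'$ with blocks $\sqrt{w_i}\,a_i^{-\gamma}S_i\bar b^{-\gamma}$ satisfies $\|R'\|_{[t]}\le1$.

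By part (i), the block diagonal matrix $D$ with blocks $b_i^\gamma G_i^\top a_i^\gamma$ has operator norm at most one. Also by part (i), the block column $D'$ with blocks $\sqrt{w_i}\,b_i^\gamma G_i^\top a^\gamma$ has Frobenius norm at most one. By (5),

$$\tilde W=(A\bar a^\gamma)RDR'(\bar b^\gamma B),\qquad\tilde M\tilde G^\top=(A\bar a^\gamma)RD'.$$

The factors in parentheses have operator norm at most $\sqrt c$. Hölder's inequality gives the two remaining bounds. ∎

### 5.5 Proof of the Bounds for All Matrix Sizes

*Proof of Theorem 4.2.*

*Step 1: the lower bounds.* For $p\ge2$ they follow directly from Theorem 4.1. For $p<2$, that theorem gives $\kappa_p\ge h^\alpha/2$. Powers of two give $h>N/2$, so $\kappa_p\ge2^{-5/2}k^\alpha\ge k^\alpha/6$. Paley's construction and the prime number theorem for the progression $3\bmod4$ give $h/N\to1$. This proves the asymptotic lower bounds.

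*Step 2: the upper bound with constant one.* The matrix $\tilde L=AL_1B=\tilde M-\tilde S$ has rank at most $k$. Take a singular value decomposition $\tilde L=\sum_{j\le k}\sigma_ju_jv_j^\top$, and set

$$g_j=u_j^\top\tilde Gv_j,\qquad x_j=u_j^\top(\tilde W-\tilde S\tilde G^\top\tilde S)v_j,\qquad y_j=v_j^\top\tilde G^\top\tilde Sv_j+u_j^\top\tilde S\tilde G^\top u_j.$$

Expanding $\tilde W=(\tilde L+\tilde S)\tilde G^\top(\tilde L+\tilde S)$ gives $x_j=\sigma_j^2g_j+\sigma_jy_j$. Thus $z_j=\sigma_jg_j$ solves $z_j^2+y_jz_j=x_jg_j$, and so

$$|z_j|\le|x_jg_j|^{1/2}+|y_j|.$$

By Lemma 5.5 and the inequality for diagonal entries,

$$\|g\|_s\le c\beta,\qquad\|x\|_{t/2}\le c(1+\Lambda^2\beta),\qquad\|y\|_1\le2c\Lambda\beta\,k^{1-1/s-1/t}.$$

The last exponent equals $\alpha-1+1/t$, which is at most $\alpha-1/2$. Hölder's inequality gives

$$\sum_j|x_jg_j|^{1/2}\le\big(\|x\|_{t/2}\|g\|_s\,k^\alpha\big)^{1/2}.$$

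By (4), $\sum_jz_j=\langle\tilde G,\tilde L\rangle=\langle G,L_1\rangle\ge1-\beta$. With $\eta=\beta k^\alpha$ we conclude that

$$1-\beta\le c\sqrt{(1+\Lambda^2\beta)\eta}+2c\Lambda\eta\,k^{-1/2}.\tag{9}$$

Take $\delta=1/2$ and use $\beta\le\eta$. Then $1\le17\eta+2\sqrt{(1+16\eta)\eta}$, which fails for $\eta\le1/32$. Lemma 5.2 gives $\kappa_p\le32k^\alpha$.

For the asymptotic bounds we may assume $\eta\le2$, since larger $\eta$ already satisfies them. Then $\beta\le2k^{-1/2}$. For fixed $\delta$, inequality (9) gives $\eta\ge c^{-2}-o(1)$, uniformly in $m,n,M$ and $G$. Letting $k\to\infty$ and then $\delta\to0$, Lemma 5.2 yields $\kappa_p\le(1+o(1))k^\alpha$. This proves (ii) and (iii).

*Step 3: the factor one half.* Let $p<4/3$, so that $\alpha>1$. Define $q>1$ by $1/q=2/t+1/2=2-\alpha$. Put

$$T_0=\tilde M\tilde G^\top,\qquad T_1=\tilde S\tilde G^\top,\qquad T=T_0-T_1=\tilde L\tilde G^\top.$$

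Since $T_0^2=\tilde W\tilde G^\top$, Lemma 5.5 and (6) give

$$\|T_0^2\|_{[q]}\le c^2\beta,\qquad\operatorname{tr}T_0^2=\langle G,W\rangle\le\beta.$$

The lemma also gives $\|T_0\|_{[2]}\le c$ and $\|T_1\|_{[2]}\le c\Lambda\beta$. As $\Lambda\ge2$ and $\beta\le1$,

$$\|T^2-T_0^2\|_{[1]}\le2c^2\Lambda\beta+c^2\Lambda^2\beta^2\le2c^2\Lambda^2\beta.$$

The sum of the $k$ largest singular values is a norm, and $T^2$ has rank at most $k$. Therefore

$$\|T^2\|_{[1]}\le k^{1-1/q}\|T_0^2\|_{[q]}+\|T^2-T_0^2\|_{[1]}\le c^2\beta\,(k^{\alpha-1}+2\Lambda^2).$$

Let $\lambda_j$ be the non-zero eigenvalues of $T$. There are at most $k$ of them, and their sum is at least $1-\beta$ by (4). Cauchy–Schwarz and Weyl's inequality for $T^2$ give

$$\frac{2(1-\beta)^2}k\le2\sum_j(\operatorname{Re}\lambda_j)^2=\sum_j|\lambda_j|^2+\operatorname{tr}T^2\le\beta\,(c^2k^{\alpha-1}+1+4c^2\Lambda^2).$$

Since $\alpha>1$, this implies $\eta\ge2c^{-2}-o(1)$. Let $k\to\infty$ and then $\delta\to0$. Lemma 5.2 proves (i). ∎

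*Proof of Theorem 4.3(ii).* Now $\tilde M$ itself has rank at most $N$. Write $\tilde M=\sum_{j\le N}\sigma_ju_jv_j^\top$, and put $g_j=u_j^\top\tilde Gv_j$ and $x_j=u_j^\top\tilde Wv_j=\sigma_j^2g_j$. As in Step 2,

$$1=\langle G,M\rangle=\sum_j\sigma_jg_j\le\sum_j|x_jg_j|^{1/2}\le c\sqrt{\beta N^\alpha}.$$

Letting $\delta\to0$ gives $\beta\ge N^{-\alpha}$. Lemma 5.2 and Theorem 4.1 complete the proof. ∎

### 5.6 Proof of the Consequences for Denise

*Proof of Proposition 4.4.* Let $d$ be the $\ell_1$-distance to $P_{k,n}$ in $\mathbb S_n$. Its gradients are symmetric, and the dual norm is $\|\cdot\|_{\ell_\infty}$.

Lemma 5.3 holds in this setting with $L_i\in P_{k,n}$. To see this, replace the curve $L+tYL$ in its proof by $(I+tY)L(I+tY)^\top$. Differentiation gives $\langle G',YL+LY^\top\rangle=0$ for every $Y$, and hence $LG'=G'L=0$.

Since $L_1=L_i+S_i-S_1$, we obtain

$$L_1GL_1=\sum_iw_i(S_i-S_1)G_i(S_i-S_1).$$

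By the first inequality in (6), this matrix has $\ell_1$-norm at most $4$. Thus $\operatorname{tr}((L_1G)^2)\le4\beta$.

The eigenvalues of $L_1G$ are those of $L_1^{1/2}GL_1^{1/2}$. They are real, and at most $k$ of them are non-zero. By (4) and Cauchy–Schwarz, $(1-\beta)^2\le4k\beta$. So $\beta$ is at least the smaller root of $x^2-(4k+2)x+1$, which exceeds $1/(4k+2)$. Apply Lemma 5.2 with $b=1/(4k+2)$. ∎

*Proof of Corollary 4.5.* The solution set of (1) is non-empty, compact and upper semicontinuous in $M$, so it has a Borel selection. By Lusin's theorem, this selection is continuous on a compact set $\mathcal K\subset\mathcal X$ with $\mathbb P(\mathcal K)\ge1-\varepsilon$. Extend it by Tietze's theorem and compose with $\rho$. This gives a decomposer $g$ that is optimal on $\mathcal K$.

Put $e(M)=\|M-g(M)\|_{\ell_p}$. The open set $\mathcal U=\{e<d_p+\varepsilon/(2C)\}$ contains $\mathcal K$. Choose a continuous $\chi$ with values in $[0,1]$ that equals one on $\mathcal K$ and zero outside $\mathcal U$. Let $f$ be a decomposer of ratio $C$, and define

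$$f_0(M)=f\big((1-\chi(M))M+\chi(M)g(M)\big).$$

Since $f$ fixes $R_k$, we have $f_0=g$ on $\mathcal K$. Outside $\mathcal U$ we have $f_0=f$. On $\mathcal U$, the argument of $f$ is within $\chi e$ of $M$ and within $(1-\chi)e$ of $R_k$. As $C\ge1$,

$$\|M-f_0(M)\|_{\ell_p}\le\chi e+C(1-\chi)e\le Ce\le C\,d_p(M)+\varepsilon/2.$$

Under our assumption on the activation, networks with $a$ inputs, $b$ outputs and width $a+b+2$ are uniformly dense in the continuous functions on any compact set (Kidger & Lyons, 2020, Theorem 3.2). The map $\rho$ fixes the values of $f_0$ and is uniformly continuous on bounded sets. So we can choose $f_\theta$ with $\|\rho\circ f_\theta-f_0\|_{\ell_p}\le\varepsilon/2$ on $\mathcal X$. This proves (i) and (ii).

For the converse, let $e_0$ be the error at the input supplied by Theorem 4.1. Then

$$e_0-C\,d_p(M)\ge(1-C/\underline\kappa_p)\,e_0\ge(1-C/\underline\kappa_p)N^{-3/2}>\varepsilon.\qquad∎$$

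## 6 Discussion

Continuity costs a factor asymptotic to $\frac12k^{3/2}$ in robust PCA of general matrices, regardless of their size. The proofs show why the semidefinite problem is easier. There the eigenvalues of $L_1G$ are real, so the trace of its square controls them. For general matrices their squares can cancel, and skew Hadamard matrices realize the largest possible cancellation when $\min(m,n)=k+1$.

Several questions remain open. For $4/3\le p<2$, our asymptotic bounds differ by a factor of two. We do not know whether the bound $\frac12N(1+\sqrt N)$ for $p=1$ holds for all matrix sizes. Our construction gives no bound on running time, network depth or Lipschitz constant. Finally, the lower bound uses that the output rank is at most $k$, and it would be useful to know how quickly the price falls when a larger rank is allowed.

## References

- A. R. Alimov, K. S. Ryutin, I. G. Tsar'kov. Existence, uniqueness, and stability of best and near-best approximations. *Russian Math. Surveys* 78, 2023.
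- P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- R. Balan, D. Zou. On Lipschitz analysis and Lipschitz synthesis for the phase retrieval problem. *Linear Algebra Appl.* 496, 2016.
- F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
- P. Breiding, N. Vannieuwenhoven. Sensitivity of low-rank matrix recovery. arXiv:2103.00531, 2021.
- J.-F. Cai, E. J. Candès, Z. Shen. A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* 20, 2010.
- E. J. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM* 58, 2011.
- K.-C. Chang. Variational methods for non-differentiable functionals and their applications to partial differential equations. *J. Math. Anal. Appl.* 80, 1981.
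- F. Chazal, D. Cohen-Steiner, A. Lieutier. A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.* 41, 2009.
- F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.
- F. H. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- A. Ćwiszewski, W. Kryszewski. Equilibria of set-valued maps: a variational approach. *Nonlinear Anal.* 48, 2002.
- C. Dan, H. Wang, H. Zhang, Y. Zhou, P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. *NeurIPS*, 2019.
- N. Gillis, S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43, 2018.
- P. Hartman, G. Stampacchia. On some non-linear elliptic differential-functional equations. *Acta Math.* 115, 1966.
- C. Herrera, F. Krach, A. Kratsios, P. Ruyssen, J. Teichmann. Denise: Deep robust principal component analysis for positive semidefinite matrices. *TMLR*, 2023. arXiv:2004.13612.
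- W. B. Johnson, H. König, B. Maurey, J. R. Retherford. Eigenvalues of $p$-summing and $\ell_p$-type operators in Banach spaces. *J. Funct. Anal.* 32, 1979.
- P. C. Kainen, V. Kůrková, A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing* 29, 1999.
- P. Kidger, T. Lyons. Universal approximation with deep narrow networks. *COLT*, 2020.
- C. Koukouvinos, S. Stylianou. On skew-Hadamard matrices. *Discrete Math.* 308, 2008.
- G. Olikier. Retractions on closed sets. arXiv:2402.08536, 2024.
- R. E. A. C. Paley. On orthogonal matrices. *J. Math. and Phys.* 12, 1933.
- B. Simon. *Trace Ideals and Their Applications*, 2nd ed. AMS, 2005.
- I. G. Tsar'kov. Continuous $\varepsilon$-selection. *Sb. Math.* 207, 2016.
- D. P. Woodruff, S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.
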